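\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm i}
\newcommand{\B}{\mathbf B}
\newcommand{\R}{\mathcal R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\inlawto}{\stackrel{\mathcal D}{\longrightarrow}}
\title{Efficient joint estimation from stock prices and trading volume in Barndorff-Nielsen and Shephard models and their superpositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider Barndorff-Nielsen and Shephard models in which returns and trading volume are observed on a fixed grid. We extend the martingale estimating function method to a volume that is the sum of an unknown number of unobserved Ornstein-Uhlenbeck factors with compound Poisson noise. The number of factors and their decay rates are recovered exactly in finite time. For these superpositions, and for one-factor models of finite or infinite activity, we construct a consistent and asymptotically normal estimator that requires no integer moments. Under finite variance and smoothness conditions, which hold in the $\Gamma$-OU and IG-OU families, it attains the local asymptotic minimax bound at every parameter value. This includes values at which the model is not regular, and we determine exactly which parameters can be estimated faster than $\sqrt n$. For one factor, no polynomial martingale estimating function attains the bound.
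\end{abstract}

\subsubsection*{KEYWORDS:} Martingale estimating functions, superposition of Ornstein-Uhlenbeck processes, asymptotic efficiency, non-regular models, trading intensity

\section{Introduction}
In the models of Barndorff-Nielsen and Shephard \cite{BNS}, the variance of returns is an Ornstein-Uhlenbeck (OU) process driven by a subordinator. Hubalek and Posedel \cite{HP} take the variance to be proportional to the observed trading volume. Their main theorem states that the solution of seven polynomial martingale estimating equations is consistent and asymptotically normal, provided that the volume has moments of all orders. The companion paper \cite{HP1} treats observed variance and announces an optimal quadratic estimating function. The optimal estimator is analysed in \cite{HP2}, again with all moments finite.

Two problems remain. The first is posed in the conclusion of \cite{HP}. The data call for a superposition of OU processes, but then the observations are not Markovian, and the authors leave open how to extend their method. Superpositions have been estimated by simulation \cite{GS} and by moments \cite{STW}, and prediction-based estimating functions \cite{So} are a general substitute for martingales. The second problem is to find the best accuracy among all estimators. As noted in \cite[Section~2.3]{HP1}, the support of the transition law depends on the parameter, and in the $\Gamma$-OU model there is no dominating measure. For a scalar process, likelihoods are computed numerically in \cite{VST}, and local asymptotic normality is established in regular situations in \cite{Ka,IK}.

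We use two known ideas. Estimating equations built from characteristic functions are efficient when they span the score \cite{FM,CF}; the exponential instruments and the ridge term below come from \cite{CCFG}. That theory presupposes a regular likelihood. Further, the decay rate of a single positive OU process can be estimated very accurately, and for compound Poisson noise exactly, from the smallest ratio of consecutive observations \cite{JMV,BDY}.

This paper makes three contributions. First, we solve the superposition problem for compound Poisson factors, in particular for the $\Gamma$-OU family. Stretches without jumps can be recognized from the total volume. They reveal the number of factors, the decay rates and the hidden state, and so give martingale estimating functions along random times (Proposition~\ref{exact} and Theorem~\ref{clt}). Secondly, we find and attain the asymptotic minimax bound at every parameter value, for these superpositions and for one-factor models including IG-OU (Theorem~\ref{eff}). Two moments suffice. There are two sharp thresholds at which regularity fails, and the estimator needs no knowledge of them. Thirdly, for one factor we show that the covariance matrix is smaller than that of any polynomial estimating function, however weighted (Proposition~\ref{strict}). We also estimate the drift of the $\Gamma$-OU model optimally when its rate exceeds $\sqrt n$ (Theorem~\ref{fast}).

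Section~\ref{model} sets up the model and divides the observations into blocks. The estimator is constructed and analysed in Section~\ref{main}. Section~\ref{one} returns to the one-factor model. The appendix proves the differentiability of the likelihood.

\section{The model}\label{model}
\subsection{The continuous time model}
\subsubsection{The general setting}
Let $W$ be a Brownian motion and $Z^1,\dots,Z^k$ nonzero subordinators without drift, all independent and indexed by $t\in\mathbb R$. The volume is $\tau=\tau^1+\dots+\tau^k$. Its stationary factors and the log price $X$ satisfy
\begin{align*}
d\tau^j(t)&=-\lambda_j\tau^j(t-)\,dt+dZ^j(\lambda_jt),\\
dX(t)&=(\mu+\beta\tau(t-))\,dt+\sigma\sqrt{\tau(t-)}\,dW(t)+\sum_{j=1}^k\rho_j\,dZ^j(\lambda_jt),
\end{align*}
where $0<\lambda_1<\dots<\lambda_k$ and $\sigma>0$. For $k=1$ this is the model of \cite{HP}, and we drop the index $j$.

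The L\'evy measure of $Z^j$ is $\Pi_{a_j}$, with $a_j$ in an open set $\mathcal A\subset\mathbb R^d$. Let $K_a$ be the cumulant function of the stationary law belonging to $\Pi_a$. Then, see \cite{BNS},
\[
\Phi_a(z):=\int(e^{zx}-1)\,\Pi_a(dx)=zK_a'(z),\qquad \Re z<0.
\]
The stationary laws are self-decomposable, hence absolutely continuous and unimodal \cite[Theorems~27.13 and 53.1]{Sa}. Put
\[
\nu(a)=\Pi_a(0,\infty),\qquad \bar\nu=\sum_{j=1}^k\nu(a_j)\in(0,\infty].
\]
The letter $C$ denotes positive constants, locally uniform in the parameter, which may change from line to line.

\begin{assumption}\label{A1}
The function $K_a(z)$ is $C^2$ on $\mathcal A\times\{\Re z<0\}$, and
\begin{equation}\label{Kbound}
|\partial_a^rK_a(z)|\le C(|z|^{1/C}+|z|^C),\qquad r=0,1,2.
\end{equation}
The map $a\mapsto K_a$ is injective, and at each $a$ its $d$ partial derivatives are linearly independent functions.
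\end{assumption}

This assumption is in force throughout. It allows positive stable laws, which have no mean. We treat two cases together.
\begin{description}
\item[Case A.] It is known that $k=1$. The parameter is $\theta=(\lambda,a,\mu,\beta,\sigma,\rho)$.
\item[Case B.] The number $k\ge1$ and the $\lambda_j$ are unknown. Each $\Pi_a$ is finite and has a density, and $\nu(a)$ is $C^2$. Since $k$ and the $\lambda_j$ will be recovered exactly, we put $\theta=(a_1,\dots,a_k,\mu,\beta,\sigma,\rho_1,\dots,\rho_k)$.
\end{description}
The open set of admissible $\theta$ is $\Theta$. The next assumption is needed only for efficiency.

\begin{assumption}\label{A2}
The stationary laws have finite variance, and the $\Pi_a$ have densities $\pi_a$ of one of the following two types.
\begin{itemize}
\item[(L)] $\pi_a(x)=c(a)x^{-1}e^{-b(a)x}+\pi^0_a(x)$. Here $a\mapsto\sqrt{\pi^0_a}$ is differentiable into $L^2(0,\infty)$, the function $b$ is positive and $C^1$, and $c$ is either identically zero or positive and $C^1$.
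\item[(H)] The tail $\bar\Pi_a(x)=\Pi_a(x,\infty)$ is $C^1$ in $(a,x)$, and $\int_0^1x^r\pi_a(x)dx<\infty$ for some $r=r(a)\in(0,1)$. Locally uniformly in $a$, we have $x\pi_a(x)\to\infty$ as $x\downarrow0$, and
\[
x\pi_a(x)\ge C^{-1}e^{-Cx},\qquad
\bar\Pi_a(x)+|\partial_a\bar\Pi_a(x)|\le C(1+\log^-x)\,x\pi_a(x).
\]
For this type we put $c(a)=\infty$.
\end{itemize}
\end{assumption}

\subsubsection{The $\Gamma$-OU, IG-OU and OU-$\Gamma$ models}
The $\Gamma$-OU family has $K_a(z)=-\nu\log(1-z/\alpha)$ and $\pi_a(x)=\nu\alpha e^{-\alpha x}$. It is of type (L) with $c=0$ and may be used in both cases.

The IG-OU family has $K_a(z)=\delta(g-\sqrt{g^2-2z})$ and $\bar\Pi_a(x)=\delta(2\pi x)^{-1/2}e^{-g^2x/2}$. Since $x\pi_a(x)=\frac12(1+g^2x)\bar\Pi_a(x)$, it is of type (H).

The OU-$\Gamma$ family has $\pi_a(x)=cx^{-1}e^{-bx}$ and $K_a(z)=-c\int_0^1s^{-1}\log(1-sz/b)\,ds$. It is of type (L) with $c>0$.

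In all three families \eqref{Kbound} follows from the formula for $K_a$, and the mean and variance form a diffeomorphic function of $a$. So both assumptions hold.

\subsection{Discrete observations}
Fix $\Delta>0$ and call $((i-1)\Delta,i\Delta]$ day $i$. We observe $\tau_i=\tau(i\Delta)$ for $0\le i\le n$ and the daily returns $X_1,\dots,X_n$. Let $Y_i$ be the integral of $\tau$ over day $i$, let $Z_i^j$ be the increment of $Z^j(\lambda_j\cdot)$ on that day, and put $Z_i=\sum_jZ_i^j$ and $\gamma_j=e^{-\lambda_j\Delta}$. Then
\begin{equation}\label{X}
X_i=\mu\Delta+\beta Y_i+\sigma\sqrt{Y_i}\,W_i+\sum_j\rho_jZ_i^j,
\end{equation}
where the $W_i$ are iid $N(0,1)$ and independent of the factors. For $k=1$ and $\epsilon=(1-\gamma)/\lambda$,
\begin{equation}\label{AR}
\tau_i=\gamma\tau_{i-1}+U_i,\quad Y_i=\epsilon\tau_{i-1}+S_i,\quad
Z_i=U_i+\lambda S_i,\quad \gamma Z_i\le U_i\le Z_i,
\end{equation}
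where $(U_i,S_i)$ depends only on the jumps of day $i$.

\begin{lemma}\label{neg}
For $p>0$ we have $E[\tau_0^{-p}]<\infty$ if and only if $p<\bar\nu$. If $\bar\nu<\infty$ and $0<p<\min(1,\bar\nu)$, then $E[Y_1^{-1}|Z_1]\le CZ_1^{p-1}$ on $\{Z_1>0\}$.
\end{lemma}
\begin{proof}
Let $\mathcal L(q)=E[e^{-q\tau_0}]$. Then $-q\mathcal L'(q)/\mathcal L(q)=-\sum_j\Phi_{a_j}(-q)$ increases to $\bar\nu$. Hence $\mathcal L(q)=O(q^{-s})$ for each $s<\bar\nu$, and $\mathcal L(q)\ge\mathcal L(1)q^{-\bar\nu}$ for $q>1$. The first claim follows from $\Gamma(p)E[\tau_0^{-p}]=\int_0^\infty q^{p-1}\mathcal L(q)dq$.

Let $x_r$ be the jump sizes on day 1 and $\Delta-s_r$ their times. Given the sizes, the $s_r$ are iid uniform on $(0,\Delta)$. We have $CY_1\ge\tau_0+\sum x_rs_r$, so by Jensen's inequality
\[
Y_1^{-1}\le C\tau_0^{-p}\Big(\sum x_rs_r\Big)^{p-1}
\le C\tau_0^{-p}Z_1^{p-1}\sum\frac{x_r}{Z_1}s_r^{p-1}.
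\]
Now take the expectation given the sizes.
\end{proof}

\subsection{Days without jumps}
On a stretch without jumps the volume is a sum of $k$ exponentials, to which Prony's classical method applies. We show that a stretch with jumps is never mistaken for such a sum. Put
\[
\mathsf H_r(i)=(\tau_{i+b+b'})_{b,b'=0}^r,\qquad
F(z)=\prod_{j=1}^k(z-\gamma_j)=\sum_{b=0}^kF_bz^b .
\]

\begin{proposition}\label{exact}
In Case B the following statements hold almost surely for all $i$.
\begin{itemize}
\item[(a)] $\mathsf H_r(i)$ is nonsingular for $r<k$.
\item[(b)] $\mathsf H_k(i)$ is singular if and only if days $i+1,\dots,i+2k$ contain no jump. Its kernel is then spanned by $(F_0,\dots,F_k)^\top$.
\item[(c)] $\sum_bF_b\tau_{i+b}=0$ if and only if days $i+1,\dots,i+k$ contain no jump.
\end{itemize}
\end{proposition}
\begin{proof}
Condition on the jump times of each factor in the window. The observations are then linear in the variables $v_j=\tau^j(i\Delta)$ and the jump sizes. These variables have a joint density, so a polynomial in them that is not identically zero is almost surely nonzero.

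If all jump sizes are set to zero, then $\mathsf H_r(i)=\sum_jv_j(\gamma_j^b\gamma_j^{b'})_{b,b'}$. This matrix is positive definite for $r<k$. For $r=k$ it has rank $k$ and the stated kernel. This proves (a) and the ``if'' part of (b). The ``if'' part of (c) follows from $F(\gamma_j)=0$.

A jump of factor $j$ on day $i+e$ adds $x\gamma_j^b1\{b\ge e\}$ to $\tau_{i+b}$, where $x$ is a positive multiple of its size. Let $G(z)=(z-\gamma_j)R(z)$ be a polynomial whose roots are all positive. No coefficient of $R$ vanishes, and telescoping gives
\begin{equation}\label{tele}
\sum_{b\ge e}G_b\gamma_j^b=\gamma_j^eR_{e-1}\ne0,\qquad 1\le e\le\deg G.
\end{equation}
For $G=F$ this is the coefficient of $x$ in $\sum_bF_b\tau_{i+b}$, which proves (c). At zero jump sizes the adjugate of $\mathsf H_k(i)$ is a positive multiple of $(F_bF_{b'})_{b,b'}$. There $\partial_x\det\mathsf H_k(i)$ is thus a positive multiple of \eqref{tele} with $G=F^2$. This proves (b).
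\end{proof}

We estimate $k$ by the least $r$ for which some $\mathsf H_r(i)$ in the sample is singular. The kernel of that matrix gives $F$, and the roots of $F$ give the $\lambda_j$. These estimates are exact as soon as $2k$ consecutive days without jumps have occurred. They therefore fail with probability at most
\[
(1-\chi^2)^{\lfloor n/(2k)\rfloor},\qquad \chi=\exp\Big(-k\Delta\sum_j\lambda_j\nu(a_j)\Big),
\]
and are almost surely exact for all large $n$. In Case B we may thus treat $k$ and the $\lambda_j$ as known.

\subsection{Blocks}
Call $((w-1)k\Delta,wk\Delta]$ period $w$, and call it \emph{quiet} if it contains no jump. In Case B let $T_r$, $r\in\mathbb Z$, be the last days of the quiet periods, numbered increasingly with $T_{-1}\le0<T_0$. Those in the sample are identified by Proposition~\ref{exact}(c). In Case A let $T_r=r$. In both cases the state $V_r=(\tau^j(T_r\Delta))_{j\le k}$ is observable, because it solves the Vandermonde system
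\[
\tau_{T_r-b}=\sum_jV_r^j\gamma_j^{-b},\qquad 0\le b<k.
\]
Define
\[
L_r=T_r-T_{r-1},\qquad \B_r=\big(V_{r-1},L_r,(\tau_{T_{r-1}+i},X_{T_{r-1}+i})_{1\le i\le L_r}\big).
\]
A generic block is written $\B=(V,L,(\tau_i,X_i)_{i\le L})$. By the strong Markov property, the driving noises of the blocks $r\ge1$ are iid. Given the past, $\B_r$ has a law $Q_\theta(V_{r-1},\cdot)$ that depends only on $V_{r-1}$. The mean length $\bar L$ is $1$ in Case A. In Case B, $L_r/k$ is geometric and $\bar L=k/\chi$.

In Case B let $P^*$ be $P$ conditioned on period $0$ being quiet, and in Case A let $P^*=P$. Under $P^*$ the noises of all blocks are iid, so $(\B_r)$ is stationary and ergodic. In Case B stationarity gives
\begin{equation}\label{palm}
P[T_{-1}=-kw,\ (\B_r)\in\cdot\,]=\chi P^*[L_0>kw,\ (\B_r)\in\cdot\,],\qquad w\ge0.
\end{equation}
Hence in both cases the law of $(\B_r)$ under $P$ has density $L_0/\bar L$ with respect to its law under $P^*$. This density is bounded in $L^2$, locally uniformly in $\theta$.

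\section{The estimation procedure and its asymptotic theory}\label{main}
\subsection{The estimating functions and the estimator}
An \emph{index} $\iota=(l,p,q,u)$ consists of a possible block length $l$ and vectors $p\in\mathbb Q^k$ and $q,u\in\mathbb Q^l$, where all entries of $p$ and $q$ are at least one. Put
\[
\Xi^\iota=1\{L=l\}\exp\Big(-p^\top V-\sum_{i\le l}q_i\tau_i+\ii\sum_{i\le l}u_iX_i\Big),\qquad
f^\iota(v,\theta)=E_\theta[\Xi^\iota|V=v].
\]
List all indices so that $l$ and the entries of the $m$th index have modulus at most $km$. Let $h_m(\B,\theta)\in\mathbb R^{2m}$ consist of the real and imaginary parts of $\Xi^\iota-f^\iota(V,\theta)$ for the first $m$ indices. Under $P_\theta$ the $h_m(\B_r,\theta)$, $r\ge1$, are bounded martingale differences. Let
\[
D_m(\theta)=-E^*_\theta[\partial_\theta h_m(\B,\theta)],\qquad
\Upsilon_m(\theta)=E^*_\theta[h_m(\B,\theta)h_m(\B,\theta)^\top].
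\]

\begin{lemma}\label{formula}
Let $u(t)=u_i$ on day $i$, and put
\begin{align*}
\psi_j(s)&=-\sum_{i:\,i\Delta>s}q_ie^{-\lambda_j(i\Delta-s)}
+\int_s^{l\Delta}\big(\ii\beta u(t)-\tfrac12\sigma^2u(t)^2\big)e^{-\lambda_j(t-s)}dt,\\
\phi_w&=\sum_j\lambda_j\int_{(w-1)k\Delta}^{wk\Delta}\Phi_{a_j}\big(\psi_j(s)+\ii\rho_ju(s)\big)ds.
\end{align*}
Then
\begin{equation}\label{f}
f^\iota(v,\theta)=\exp\Big(\ii\mu\Delta\sum_iu_i+\sum_j(\psi_j(0)-p_j)v_j\Big)\times
\begin{cases}e^{\phi_1}&\text{in Case A},\\
\chi\prod_{1\le w<l/k}(e^{\phi_w}-\chi)&\text{in Case B}.\end{cases}
\end{equation}
For the first $m$ indices, the $\theta$-derivatives of $f^\iota$ of order at most two and their $v$-gradients are bounded by $Cm^C$, uniformly in $v$. The maps $v\mapsto E_\theta[h_mh_m^\top|V=v]$ and, locally, $D_m(\cdot)$ and $\Upsilon_m(\cdot)$ are Lipschitz with constant $Cm^C$.
\end{lemma}
\begin{proof}
Integrate out the $W_i$ in \eqref{X}. In the resulting exponent, $v_j$ has coefficient $\psi_j(0)-p_j$, and a jump of factor $j$ at time $s$ has coefficient $\psi_j(s)+\ii\rho_ju(s)$. By the exponential formula for Poisson measures, period $w$ contributes the factor $e^{\phi_w}$. Of this, $\chi$ comes from the event that the period is quiet. The periods are independent, and \eqref{f} follows.

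We have $\Re\psi_j(s)\le-\gamma_j$ for $s<l\Delta$. By \eqref{Kbound} and Cauchy's formula, $\psi_j$, $\phi_w$ and their first two $\theta$-derivatives are bounded by $Cm^C$. All factors in \eqref{f} have modulus at most one, and $e^{-p^\top v}$ absorbs powers of $v$. This gives the derivative bounds.

The product of $\Xi^\iota$ with $\Xi^{\iota'}$ or its conjugate is zero or again of the same form. Moreover, $\log E^*[e^{z^\top V}]$ equals $K_a(z)$ in Case A and $\sum_jK_{a_j}(\gamma_j^kz_j)$ in Case B. So the same estimates give the Lipschitz bounds.
\end{proof}

Fix $\theta_0\in\Theta$. Quantities written without a parameter are evaluated at $\theta_0$.

\begin{lemma}\label{ident}
If $E^*[h_m(\B,\theta)]=0$ for all $m$, then $\theta=\theta_0$. There is an $m_0$ such that $D_m$ has full column rank for $m\ge m_0$.
\end{lemma}
\begin{proof}
For the first claim let $\delta$ denote the difference of the values at $\theta$ and $\theta_0$. For the second let $\delta$ be the derivative at $\theta_0$ in a direction $t$ with $D_mt=0$ for all $m$. The kernels of the $D_m$ decrease, so in both situations it suffices to prove $\delta\theta=0$.

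We know that $E^*[\delta f^\iota(V)]=0$ for all $\iota$. Varying $p$, uniqueness of Laplace transforms gives $\delta f^\iota(V)=0$ almost surely. Since $V$ has a density, continuity and analyticity extend this to all $v$, all positive $q$ and all real $u$.

Take $l=k$. Then \eqref{f} is the exponential of an affine function of $v$, so $\delta\psi_j(0)=0$. In Case A the choice $u=0$ gives $\delta\lambda=0$. Imaginary and real parts then give $\delta\beta=\delta\sigma=0$ in both cases. In Case B we also obtain $\delta\chi=\delta\mu=0$, and we now pass to $l=2k$. In both cases it follows that
\begin{equation}\label{dphi}
\delta\Big(\phi_1+\ii\mu\Delta\sum_iu_i\Big)=0,
\end{equation}
because the bracket is continuous in $u$ and real at $u=0$.

In Case B let $q_1,\dots,q_k\downarrow0$. At $u=0$ we then have, in both cases, $\psi_j(s)=z_je^{-\lambda_j(k\Delta-s)}$ on the first period. Here $z=-q$ in Case A, and $z_j=-\sum_{i=1}^kq_{k+i}\gamma_j^i$ in Case B. So $z$ ranges over an open subset of $(-\infty,0)^k$, and \eqref{dphi} reads
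\[
\sum_j\big[\delta K_{a_j}(z_j)-\delta K_{a_j}(\gamma_j^kz_j)\big]=0.
\]
By analyticity this holds on all of $(-\infty,0)^k$. Let all but one coordinate tend to zero and use \eqref{Kbound}. We get $\delta K_{a_j}(z)=\delta K_{a_j}(\gamma_j^kz)$, and by iteration $\delta K_{a_j}=0$. Thus $\delta a_j=0$.

Finally, differentiate \eqref{dphi} at $u=0$ along $u_1=\dots=u_k$, keeping any later $u_i$ at zero:
\[
k\Delta\,\delta\mu+\sum_j\lambda_j\,\delta\rho_j\int_0^{k\Delta}\Phi_{a_j}'(z_je^{-\lambda_js})\,ds=0.
\]
The $j$th integral is strictly increasing in $z_j$. Hence all $\delta\rho_j$ vanish, and so does $\delta\mu$.
\end{proof}

Let $N$ be the number of $r\ge1$ with $T_r\le n$, and consider the estimating functions
\[
G_m(\theta)=\frac1N\sum_{r=1}^Nh_m(\B_r,\theta).
\]
Choose a continuous function $\pen\ge0$ on $\Theta$ with compact sublevel sets. Let $\tilde\theta_n$ be a measurable minimizer of
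\[
R(\theta)+n^{-1/3}\pen(\theta),\qquad R(\theta)=\sum_{m\ge1}2^{-m}|G_m(\theta)|.
\]
Now take any integers $m=m_n\to\infty$ with $m_n=n^{o(1)}$, and put
\[
\hat D=-\partial_\theta G_m(\tilde\theta_n),\quad
\hat\Upsilon=\frac1N\sum_{r=1}^N(h_mh_m^\top)(\B_r,\tilde\theta_n),\quad
\hat J=\hat D^\top(\hat\Upsilon+I/m)^{-1}\hat D.
\]
Our estimator is
\begin{equation}\label{est}
\hat\theta_n=\tilde\theta_n+\hat B\,G_m(\tilde\theta_n),\qquad
\hat B=\hat J^{-1}\hat D^\top(\hat\Upsilon+I/m)^{-1}.
\end{equation}
If $\hat J$ is singular or the correction is longer than $n^{-1/4}$, we put $\hat\theta_n=\tilde\theta_n$. If no block is available, the estimators are arbitrary.

\subsection{Consistency and asymptotic normality}
A \emph{local sequence} is a sequence $\theta_n=\theta_0+O(n^{-1/2})$. In Case B, $k$ and the $\lambda_j$ are held fixed along it. We argue directly under $P_{\theta_n}$, since these laws need not be contiguous to $P_{\theta_0}$. The number of quiet periods is binomial, so $N=n/\bar L+O_P(\sqrt n)$ under $P_{\theta_n}$.

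\begin{lemma}\label{avg}
If $|g|\le1$ and $\bar g(v)=E_\theta[g(\B)|V=v]$ is $1$-Lipschitz, then
\[
E_\theta\max_{s\le n}\Big|\sum_{r=1}^s\big(g(\B_r)-E^*_\theta g\big)\Big|\le Cn^{2/3}.
\]
\end{lemma}
\begin{proof}
Work first under $P^*_\theta$. The $g(\B_r)-\bar g(V_{r-1})$ are bounded martingale differences. The vector $V_r$ lies within $\gamma_1^r|V_0|$ of a vector independent of $V_0$. Using $\min(1,x)\le2(1-e^{-x})$ and \eqref{Kbound}, we get
\[
|\Cov(\bar g(V_0),\bar g(V_r))|\le2E^*_\theta\min(2,\gamma_1^r|V_0|)\le C\gamma_1^{r/C}.
\]
So each partial sum has variance at most $Cn$. The maximum over multiples of $\lceil n^{2/3}\rceil$ then has $L^2$ norm at most $Cn^{2/3}$, and between these points the sums change by at most $Cn^{2/3}$. The Cauchy-Schwarz inequality with the density $L_0/\bar L$ transfers the bound to $P_\theta$.
\end{proof}

\begin{proposition}\label{prelim}
We have $\tilde\theta_n\to\theta_0$ almost surely under $P_{\theta_0}$. For every local sequence, $\tilde\theta_n-\theta_n=O_P(n^{-1/3})$ under $P_{\theta_n}$.
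\end{proposition}
\begin{proof}
Doob's inequality gives $R(\theta_n)=O_P(n^{-1/2})$. Therefore
\[
\pen(\tilde\theta_n)\le\pen(\theta_0)+o_P(1),\qquad R(\tilde\theta_n)=O_P(n^{-1/3}).
\]
For fixed $m$, Lemmas~\ref{formula} and~\ref{avg} show that $G_m(\theta)$ and its derivative converge in probability to $E^*[h_m(\B,\theta)]$ and its derivative. By equicontinuity the convergence is uniform on compact sets. Compactness and Lemma~\ref{ident} give $\tilde\theta_n\to\theta_0$ in probability. Since $D_{m_0}$ has full rank, with probability tending to one
\[
|\tilde\theta_n-\theta_n|\le C|G_{m_0}(\tilde\theta_n)-G_{m_0}(\theta_n)|=O_P(n^{-1/3}).
\]
Under $P_{\theta_0}$, Burkholder's inequality shows that $n^{-2/3}NR(\theta_0)$ has eighth moment $O(n^{-4/3})$. As $N/n\to1/\bar L$ almost surely, $n^{1/3}R(\theta_0)\to0$ almost surely. With the ergodic theorem in place of Lemma~\ref{avg}, the consistency argument then holds almost surely.
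\end{proof}

\begin{remark}
Only these two properties of $\tilde\theta_n$ are used below. In the one-factor $\Gamma$-OU and IG-OU models the explicit estimator of \cite{HP} has them. It is a smooth function of sample moments whose means are smooth in $\theta$ and whose variances are $O(1/n)$, locally uniformly. Started from it, \eqref{est} needs neither optimization nor Fourier inversion.
\end{remark}

Put $J_m=D_m^\top(\Upsilon_m+I/m)^{-1}D_m$. The formula
\begin{equation}\label{var}
t^\top J_mt=\sup_{y\in\mathbb R^{2m}}\big\{2y^\top D_mt-E^*[(y^\top h_m)^2]-|y|^2/m\big\}
\end{equation}
shows that $J_m$ increases with $m$. It is positive definite for $m\ge m_0$, so we may define
\[
\Sigma=\bar L\lim_{m\to\infty}J_m^{-1}.
\]

\begin{theorem}\label{clt}
Under Assumption~\ref{A1}, in Cases A and B and for every $\theta_0\in\Theta$, the estimator $\hat\theta_n$ is strongly consistent. For every local sequence, under $P_{\theta_n}$,
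\[
\sqrt n(\hat\theta_n-\theta_n)\inlawto N(0,\Sigma),
\]
and $(n/N)\hat J^{-1}\to\Sigma$ in probability.
\end{theorem}
\begin{proof}
Strong consistency follows from Proposition~\ref{prelim} and $|\hat\theta_n-\tilde\theta_n|\le n^{-1/4}$.

Let $B_m=J_m^{-1}D_m^\top(\Upsilon_m+I/m)^{-1}$. Then $B_mD_m=I$ and $B_m\Upsilon_mB_m^\top\le J_m^{-1}$. For $m'\ge m$, the matrix $B_m$ padded with zeros is a left inverse of $D_{m'}$. The Gauss-Markov inequality thus gives $J_{m'}^{-1}\le B_m(\Upsilon_m+I/m')B_m^\top$. Letting first $m'$ and then $m$ tend to infinity, we find
\begin{equation}\label{BUB}
B_m\Upsilon_mB_m^\top\to\Sigma/\bar L.
\end{equation}

Now let $m=m_n$. Apply Lemma~\ref{avg} entrywise at $\theta_n$, and use Lemma~\ref{formula} and Proposition~\ref{prelim} to move between $\tilde\theta_n$, $\theta_n$ and $\theta_0$. This shows that $\hat D-D_m$ and $\hat\Upsilon-\Upsilon_m$ are $O_P(m^Cn^{-1/3})$. The regularized inverses have norm at most $m$, and $J_m\ge J_{m_0}$. So $\hat J^{-1}-J_m^{-1}$ and $\hat B-B_m$ are also $O_P(m^Cn^{-1/3})$. This proves the last claim.

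We have $\hat B\hat D=I$ and $G_m(\theta_n)=O_P(m^Cn^{-1/2})$. A Taylor expansion of $G_m$ at $\tilde\theta_n$ gives
\[
\tilde\theta_n+\hat BG_m(\tilde\theta_n)-\theta_n
=\hat BG_m(\theta_n)+O_P(m^Cn^{-2/3})
=\frac1N\sum_{r=1}^N\zeta_r+o_P(n^{-1/2}),
\]
where $\zeta_r=B_mh_m(\B_r,\theta_n)$. In particular, the truncation is inactive with probability tending to one.

The $\zeta_r$ are martingale differences bounded by $Cm^C=o(\sqrt n)$. By Lemmas~\ref{formula} and~\ref{avg} and by \eqref{BUB}, the average of their conditional covariances over $r\le n/\bar L$ tends to $\Sigma/\bar L$ in probability. The martingale central limit theorem yields
\[
n^{-1/2}\sum_{r\le n/\bar L}\zeta_r\inlawto N(0,\Sigma/\bar L^2).
\]
With probability tending to one, $|N-n/\bar L|\le n^{2/3}$. By Doob's inequality, changing the upper limit to $N$ changes the sum by $O_P(m^Cn^{1/3})$. Since $N/n\to1/\bar L$, the theorem follows.
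\end{proof}

\subsection{Asymptotic efficiency}
From now on Assumption~\ref{A2} holds. In Case A put $\kappa=\lambda\Delta c(a)\in[0,\infty]$. We call two coordinates of $\theta_0$ \emph{exceptional} under the following conditions:
\[
\lambda\quad\text{in Case A if }\kappa\le2,\qquad\qquad
\mu\quad\text{in either case if }\bar\nu\le1.
\]
Let $\R$ be the space of vectors whose exceptional coordinates vanish. Let $M_\theta$ be the law of a block with kernel $Q_\theta$ when $V$ has its $P^*_{\theta_0}$-law.

\begin{proposition}\label{dqm}
The family $M_{\theta_0+t}$, $t\in\R$, is differentiable in quadratic mean at $t=0$. That is, there is an $\R$-valued score $\ell\in L^2(M_{\theta_0})$ with
\[
\int\Big(\sqrt{dM_{\theta_0+t}}-\sqrt{dM_{\theta_0}}-\tfrac12t^\top\ell\sqrt{dM_{\theta_0}}\Big)^2=o(|t|^2).
\]
\end{proposition}
The proof is in Appendix~\ref{app}. If $\int g^2dM_\theta$ is bounded near $\theta_0$, it follows that the derivative in direction $t\in\R$ satisfies
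\begin{equation}\label{diff}
\partial_t\int g\,dM_\theta=E^*[g\,t^\top\ell].
\end{equation}
Indeed, write $dM_\theta-dM_{\theta_0}$ as the product of the sum and the difference of the square roots, and note that $g\sqrt{dM_\theta}$ converges weakly in $L^2$. Taking for $g$ a function of $V$ gives $E^*[\ell|V]=0$. The information per day is $\mathcal I=E^*[\ell\ell^\top]/\bar L$.

A \emph{loss} is a bounded, continuous, symmetric function $\Lambda\ge0$ with convex sublevel sets.

\begin{theorem}\label{eff}
Under Assumptions~\ref{A1} and~\ref{A2}, in Cases A and B and for every $\theta_0\in\Theta$, the following hold.
\begin{itemize}
\item[(a)] The exceptional rows and columns of $\Sigma$ vanish. On $\R$ the matrix $\mathcal I$ is positive definite and $\Sigma=\mathcal I^{-1}$.
\item[(b)] For every sequence of estimators $\theta^\circ_n$ and every loss $\Lambda$,
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|\le K/\sqrt n}
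E_\theta\,\Lambda\big(\sqrt n(\theta_n^\circ-\theta)\big)\ge\int\Lambda\,dN(0,\Sigma).
\]
Equality holds for $\hat\theta_n$.
\end{itemize}
\end{theorem}
Thus exactly the exceptional coordinates can be estimated, locally uniformly, with error $o_P(n^{-1/2})$. The others are estimated as well as if the exceptional ones were known.

\begin{proof}
\emph{Step 1: regular directions.} By \eqref{var},
\[
J(t):=\lim_mt^\top J_mt=\sup_{m,y}\big\{2y^\top D_mt-E^*[(y^\top h_m)^2]\big\}.
\]
By uniqueness of Fourier-Laplace transforms, the real and imaginary parts of the $\Xi^\iota$ span a dense subspace of $L^2(M_{\theta_0})$. So the $y^\top h_m$ are dense in $\mathcal H=\{\xi\in L^2(M_{\theta_0}):E^*[\xi|V]=0\}$. For $t\in\R$, \eqref{diff} gives $D_mt=E^*[h_m\,t^\top\ell]$. Hence
\begin{equation}\label{JI}
J(t)=\bar L\,t^\top\mathcal It,\qquad t\in\R.
\end{equation}
Since $J(t)\ge t^\top J_{m_0}t$, the matrix $\mathcal I$ is positive definite on $\R$.

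\emph{Step 2: $J(t)=\infty$ for $t\notin\R$.} The value $J(t)$ is finite exactly when $y^\top h_m\mapsto y^\top D_mt$ defines a bounded functional on $\mathcal H$. Such $t$ form a linear space containing $\R$. For such a $t$, let $\xi\in\mathcal H$ represent the functional. Then $E^*[\partial_tf^\iota(V)]=E^*[\Xi^\iota\xi]$ for all $\iota$. Varying $p$ gives
\begin{equation}\label{riesz}
\partial_tf^\iota(V)=E^*[\Xi^\iota\xi|V]\quad\text{almost surely, for all }\iota.
\end{equation}

Suppose that $\lambda$ is exceptional. For $u=0$, \eqref{riesz} and \eqref{AR} give
\[
E[e^{-qU_1}]\,(q\gamma\Delta t_\lambda V+\partial_t\phi_1)=E[e^{-qU_1}\xi|V].
\]
Multiply by a bounded $g(V)$ with $E[g(V)]=0$ and $E[Vg(V)]=1$, and take expectations. The Cauchy-Schwarz inequality yields
\[
(\gamma\Delta t_\lambda)^2q^2E[e^{-qU_1}]\le E[e^{-qU_1}g(V)^2\xi^2].
\]
For type (L) we have $E[e^{-qU_1}]\ge E[e^{-qZ_1}]\ge C^{-1}q^{-\kappa}$. The right side of the display is bounded as $q\to\infty$, which forces $t_\lambda=0$ if $\kappa<2$. If $\kappa=2$, then $U_1>0$ almost surely and the right side tends to zero. So $t_\lambda=0$ again.

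Suppose that $\mu$ is exceptional and $t_\mu\ne0$. By the preceding paragraph and linearity, we may assume that $t$ is the unit vector of $\mu$. Let $\Omega_0$ be the event that the first period of the block is quiet; it has probability $\chi>0$. Use \eqref{riesz} with $l=k$ and $u_2=\dots=u_k=0$. Divide by the value of $\exp(-p^\top V-\sum q_i\tau_i)$ on $\Omega_0$, which is a function of $V$. In Case A also let $q\to\infty$. The result is
\[
\ii u_1\Delta\,E^*[1_{\Omega_0}e^{\ii u_1X_1}|V]=E^*[1_{\Omega_0}e^{\ii u_1X_1}\xi|V].
\]
Given $V$ and $\Omega_0$, the return $X_1$ is normal with variance at most $\sigma^2\Delta\sum_jV^j$. Consequently
\[
E^*[\xi^2|V]\ge\chi\Delta^2\sup_{u_1\in\mathbb Q}u_1^2\exp\Big(-u_1^2\sigma^2\Delta\sum_jV^j\Big)
=\frac{\chi\Delta}{e\sigma^2\sum_jV^j}.
\]
Under $P^*$ the sum $\sum_jV^j$ is stochastically at most the stationary volume. So the last expression has infinite mean by Lemma~\ref{neg}, contradicting $\xi\in L^2$.

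\emph{Step 3: proof of (a).} Fix a vector $x$, and let $t_m=J_m^{-1}x\to t=\Sigma x/\bar L$. For $m'\ge m$ we have $t_{m'}^\top J_mt_{m'}\le x^\top t_{m'}$. Hence $J(t)\le x^\top t$, and $t\in\R$ by Step 2. Therefore
\[
x^\top t\le2x^\top t-J(t)\le\sup_{s\in\R}\{2x^\top s-J(s)\}\le x^\top J_m^{-1}x\to x^\top t.
\]
So the supremum equals $x^\top\Sigma x/\bar L$ for every $x$. Together with \eqref{JI} this proves (a).

\emph{Step 4: proof of (b).} Let $n'=\lceil n/\bar L+n^{2/3}\rceil$ and consider the experiment that observes $(T_{-1},\B_0,\dots,\B_{n'})$. Along every local sequence it determines the sample with probability tending to one. As $\Lambda$ is bounded, it suffices to prove the bound in this experiment.

Let $\theta_n=\theta_0+t/\sqrt n$ with $t\in\R$. The stationary laws of the factors converge weakly. They are unimodal and absolutely continuous, so their densities converge almost everywhere, and hence in $L^1$. By Proposition~\ref{dqm} and \eqref{palm}, the law of $(T_{-1},\B_0)$ converges in total variation. It thus contributes $o_P(1)$ to the log likelihood ratio.

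Put $w_r=(dM_{\theta_n}/dM_{\theta_0})^{1/2}(\B_r)-1$. By Proposition~\ref{dqm}, $\sqrt nw_1\to t^\top\ell/2$ in $L^2(P^*)$, and the singular part of $M_{\theta_n}$ has mass $o(1/n)$. By the ergodic theorem, $\sum_{r=1}^{n'}w_r^2$ and $\sum_{r=1}^{n'}E[w_r^2|V_{r-1}]$ tend to $t^\top\mathcal It/4$ in probability. Also $\max_{r\le n'}|w_r|\to0$ in probability. Finally, $-2E[w_r|V_{r-1}]$ equals $E[w_r^2|V_{r-1}]$ plus the conditional singular mass. Expanding the logarithm and using the orthogonality of martingale differences, we obtain
\[
2\sum_{r=1}^{n'}\log(1+w_r)=\frac1{\sqrt n}\sum_{r=1}^{n'}t^\top\ell(\B_r)-\frac12t^\top\mathcal It+o_P(1).
\]
This holds under $P^*$, and by absolute continuity under $P$. The martingale central limit theorem gives $n^{-1/2}\sum_{r=1}^{n'}\ell(\B_r)\inlawto N(0,\mathcal I)$.

The experiment is therefore locally asymptotically normal along $\R$. The H\'ajek-Le Cam theorem \cite[Theorem~3.11.5]{VW} bounds the local minimax risk in such an experiment from below by the risk of the normal law on $\R$ with covariance $\mathcal I^{-1}$. By (a) this is the asserted inequality. Equality for $\hat\theta_n$ follows from Theorem~\ref{clt}, which covers all local sequences.
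\end{proof}

\section{Further results for one factor}\label{one}
\subsection{Comparison with polynomial estimating functions}
Let $\mathsf p$ be a vector of polynomials in $(\tau_1,X_1)$, and let $\omega(\tau_0,\theta)$ be any weight matrix with as many rows as $\theta$ has coordinates. Put
\[
g=\omega\,(\mathsf p-E[\mathsf p|\tau_0]),\qquad
A=E\big[\omega\,\partial_\theta E_\theta[\mathsf p|\tau_0]\big],\qquad \Upsilon=E[gg^\top].
\]
We assume that $A$ and $\Upsilon$ exist and are invertible. The asymptotic covariance associated with this estimating function is $T=A^{-1}\Upsilon(A^{-1})^\top$. The matrix in the main theorem of \cite{HP} has this form, as has that of the optimal estimating function of any fixed degree.

\begin{proposition}\label{strict}
In Case A, suppose in addition that all moments of $\tau_0$ are finite and $C^1$ in $a$. Then $T-\Sigma$ is positive semidefinite and nonzero at every $\theta_0$.
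\end{proposition}
\begin{proof}
The conditional moments are polynomials in $\tau_0$ with $C^1$ coefficients, see \cite[Appendix~A]{HP1}. Apply \eqref{diff} to $\mathsf p$ times indicators of bounded sets of values of $\tau_0$. This gives $\partial_tE_\theta[\mathsf p|\tau_0]=E[\mathsf p\,t^\top\ell|\tau_0]$, and so $At=E[g\ell^\top]t$, for $t\in\R$. By Theorem~\ref{eff}(a),
\[
T-\Sigma=\Cov(A^{-1}g-\Sigma\ell)\ge0.
\]

Suppose that $T=\Sigma$. Then $\Sigma$ is invertible, so $\kappa>2$ and $\ell=\Sigma^{-1}A^{-1}g$. Let $\mathsf f(x|u,v)$ be the density of $X_1$ given $U_1=u$ and $\tau_0=v$. Since $\mu\Delta$ is a location parameter, $\ell_\mu=-\Delta\,\partial_x\log\mathsf f$. For almost every $v$ this must be a polynomial in $(u,x)$.

By \eqref{X} and \eqref{AR}, $\mathsf f$ is a mixture of normal densities with means $O(1+u+v)$ and variances $\sigma^2Y_1\ge\sigma^2\epsilon v$. Hence $|\partial_x\log\mathsf f|\le C_v(1+u+|x|)$. By \eqref{split} below, $U_1$ has a density that is positive on a half-line. So the polynomial has degree at most one, and $\mathsf f(\cdot|u,v)$ is normal with a variance $s^2(v)$ that does not depend on $u$. Comparison of tails forces $\sigma^2Y_1\le s^2(\tau_0)$ almost surely. This is impossible, because $S_1$ is unbounded and independent of $\tau_0$.
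\end{proof}

\begin{remark}
All proofs are unchanged when $\sigma$ is known, as it is when the variance is observed. In the $\Gamma$-OU model the $\lambda$-row of $\Sigma$ vanishes. Then $\Sigma\le T$ implies $\Sigma_{jj}\le(1-r_{j\lambda}^2)T_{jj}$, where $r$ is the correlation matrix of $T$. For the IBM parameter values, \cite[Section~4.3]{HP} reports $r_{\nu\lambda}=0.5778$ and $r_{\alpha\lambda}=0.5738$. With these figures the asymptotic variances for $\nu$ and $\alpha$ fall by at least $32\%$.
\end{remark}

\subsection{The drift in the $\Gamma$-OU model}
In the one-factor $\Gamma$-OU model, $\lambda$ and the set $\mathcal N$ of days without jumps are eventually known. It remains to estimate $\mu$ optimally when $\nu\le1$. For $i\in\mathcal N$ the quantity $Y_i=\epsilon\tau_{i-1}$ is observed. Put
\[
H_n=\sum_{i\in\mathcal N}\frac1{Y_i},\qquad
\check\mu_n=\frac1{\Delta H_n}\sum_{i\in\mathcal N}\Big(\frac{X_i}{Y_i}-\hat\beta_n\Big),\qquad
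r_n^2=\begin{cases}n^{1/\nu},&\nu<1,\\ n\log n,&\nu=1.\end{cases}
\]

\begin{theorem}\label{fast}
Let $\nu\le1$. Then $H_n/r_n^2$ and $r_n^2/H_n$ are bounded in probability, and
\[
\Delta\sigma^{-1}\sqrt{H_n}\,(\check\mu_n-\mu)\inlawto N(0,1).
\]
For every loss $\Lambda$ and all estimators $\mu_n^\circ$, even if the other parameters are known,
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|\mu-\mu_0|\le K/r_n}
E_\mu\,\Lambda\big(\Delta\sigma^{-1}\sqrt{H_n}(\mu_n^\circ-\mu)\big)\ge\int\Lambda\,dN(0,1).
\]
Equality holds for $\check\mu_n$.
\end{theorem}
\begin{proof}
To find the order of $H_n$ we may scale the volume so that $\alpha=1$ and $\mathcal L(q)=(1+q)^{-\nu}$. By stationarity,
\[
E[e^{-q\tau_0-q\tau_i}]=\frac{\mathcal L(q+\gamma^iq)\mathcal L(q)}{\mathcal L(\gamma^iq)}
\le\mathcal L(q)^2\big(1+(\gamma^iq)^\nu\big).
\]
So $\Cov(e^{-q\tau_0},e^{-q\tau_i})\le\gamma^{i\nu}\mathcal L(q)$. The sum $A_n(q)=\sum_{i\in\mathcal N}e^{-q\tau_{i-1}}$ differs from $\chi\sum_{i\le n}e^{-q\tau_{i-1}}$ by a martingale of variance at most $n\mathcal L(q)$. It thus has mean $\chi n\mathcal L(q)$ and variance at most $Cn\mathcal L(q)$.

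We have $\epsilon H_n=\int_0^\infty A_n(q)dq$. Let $H_n(s)$ be the part of this integral over $q\le sn^{1/\nu}$. For fixed $s$ and large $n$, its mean lies between constant multiples of $s^{1-\nu}r_n^2$. By Minkowski's inequality its standard deviation is at most $Cs^{1-\nu/2}r_n^2$. Chebyshev's inequality with small $s$ shows that $r_n^2/H_n$ is bounded in probability. On the other hand, $\min_{i<n}\tau_i\ge(sn^{1/\nu})^{-1}$ with probability at least $1-Cs^{-\nu}$, and then $\epsilon H_n\le2H_n(s)$. Taking $s$ large shows that $H_n/r_n^2$ is bounded in probability.

By \eqref{X},
\[
\frac\Delta\sigma\sqrt{H_n}(\check\mu_n-\mu)=\frac1{\sqrt{H_n}}\sum_{i\in\mathcal N}\frac{W_i}{\sqrt{Y_i}}
+\frac{(\beta-\hat\beta_n)|\mathcal N|}{\sigma\sqrt{H_n}}.
\]
Given a path of $\tau$ with $\mathcal N\neq\emptyset$, the first term is standard normal. By Theorem~\ref{clt} the second is $O_P(\sqrt n/r_n)=o_P(1)$, uniformly in $|\mu-\mu_0|\le K/r_n$. This gives the limit law and the limiting risk of $\check\mu_n$.

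For the lower bound, reveal the whole path of $\tau$, whose law does not depend on $\mu$. Give $\mu$ the prior $N(\mu_0,K/r_n^2)$, which has mass at most $1/K$ outside $|\mu-\mu_0|\le K/r_n$. The posterior is normal with precision
\[
\varpi_n=\Delta^2\sigma^{-2}\sum_{i\le n}Y_i^{-1}+r_n^2/K.
\]
Since $E[Z_1^{p-1};Z_1>0]<\infty$ for $p>0$, Lemma~\ref{neg} gives $\sum_{i\le n}Y_i^{-1}=H_n+O_P(n)$. By Anderson's lemma the Bayes risk is at least $E\Lambda(\Delta\sigma^{-1}\sqrt{H_n/\varpi_n}\,W')$, with an independent standard normal $W'$. The factor in front of $W'$ tends to one in probability as first $n$ and then $K$ tend to infinity. As $\Lambda$ is bounded and continuous, the bound follows.
\end{proof}

\section{Conclusion and further developments}
Martingale estimating functions extend to superpositions of compound Poisson factors once time is counted in blocks between quiet periods. With exponentials in place of polynomials they attain the asymptotic minimax bound, both there and in one-factor models of finite or infinite activity.

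The results have limits. Our estimator uses the parametric form of the L\'evy measure, whereas that of \cite{HP} uses only the mean and variance of the volume. Case B and Theorem~\ref{fast} rest on exact equalities in the data, which rounding would destroy; the estimator in Case A does not use them. Superpositions of infinite activity are not covered. We have not studied the finite sample performance or the practical choice of $m_n$.

\appendix
\section{Differentiability in quadratic mean}\label{app}
We prove Proposition~\ref{dqm}. Throughout, $\theta$ ranges over a small ball around $\theta_0$ in $\theta_0+\R$.

\subsection{Latent variables}
Differentiability in quadratic mean is preserved under measurable maps that do not depend on the parameter \cite{LY}. So we may add a latent variable $\eta$ to the block. Let $s_\theta(\eta)$ be the square root of its density, and $\varsigma_\theta(\eta,\cdot)$ the square root of the conditional density of the block. It suffices to verify two conditions.
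\begin{itemize}
\item[(i)] The map $\theta\mapsto s_\theta\in L^2$ is differentiable at $\theta_0$.
\item[(ii)] For almost every $\eta$, the map $\theta\mapsto\varsigma_\theta(\eta,\cdot)\in L^2$ is $C^1$, and the supremum over $\theta$ of its Fisher information is integrable under $\theta_0$.
\end{itemize}
Indeed,
\[
s_\theta\varsigma_\theta-s_{\theta_0}\varsigma_{\theta_0}
=(s_\theta-s_{\theta_0})\varsigma_\theta+s_{\theta_0}(\varsigma_\theta-\varsigma_{\theta_0}),
\]
and both terms are differentiable in $L^2$ by dominated convergence. By nonnegativity, the derivative vanishes where $s_{\theta_0}\varsigma_{\theta_0}=0$.

A Poisson process with finite intensity $\varphi^2$ has root density
\begin{equation}\label{fock}
e^{-\|\varphi\|^2/2}\bigoplus_{r\ge0}\varphi^{\otimes r}/\sqrt{r!},
\end{equation}
which is a smooth function of $\varphi\in L^2$.

\subsection{Finite activity}
Here the $\lambda_j$ are fixed. Let $\eta$ consist of $V$ and the jumps of all factors in the block. By \eqref{fock} and (L), the root density of the jumps in one period is differentiable. This gives (i) in Case A. In Case B, let $s'_\theta$ be its restriction to nonempty configurations. The jumps of a block have root density $\bigoplus_{w\ge0}\sqrt\chi\,(s_\theta')^{\otimes w}$, which is differentiable because $\|s'_\theta\|^2=1-\chi<1$.

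Given $\eta$, the volumes are fixed and the returns are independent normal variables by \eqref{X}. Their information is at most
\[
C\sum_{i\le L}\big(1+Y_i+Z_i^2/Y_i+1\{\bar\nu>1\}/Y_i\big),
\]
where the last term arises only if $\mu$ varies. By Kac's formula, the $P^*$-mean of this sum is $\bar L$ times the $P$-mean of one summand. That is finite by Lemma~\ref{neg} and $CY_1\ge\tau_0$. So (ii) holds.

\subsection{Infinite activity}
Now $k=1$. We split the subordinator on day 1 into a gamma process with L\'evy density $\kappa'(\Delta x)^{-1}e^{-bx}$ and an independent remainder. Let $(U',S',Z')$ be the contribution of the remainder to $(U_1,S_1,Z_1)$. We first represent it so that it is $C^1$ in $\theta$ and bounded, together with its derivative, by $CZ^*$. Here $Z^*$ is square integrable and independent of $V$.

For type (L) take $\kappa'=\lambda\Delta c(a)$ and $b=b(a)$. The remainder is compound Poisson. We put its jumps into $\eta$ and take $Z^*=Z'$. Their root density is differentiable by \eqref{fock}.

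For type (H) take $\kappa'=3$. By the two lower bounds on $x\pi_a(x)$, we can fix $b$ so large that the L\'evy density of the remainder lies between $\lambda\pi_a/2$ and $\lambda\pi_a$. Let $x_\theta(\cdot)$ be the inverse of its tail function. Its jumps are $x_\theta(y)$, where the jump times and the marks $y>0$ form a unit Poisson process, which we put into $\eta$. Implicit differentiation and (H) give
\[
|\partial_\theta\log x_\theta|\le C(1+\log^-x_\theta).
\]
By Gronwall's inequality, $|\log x_\theta-\log x_{\theta_0}|\le C|\theta-\theta_0|(1+\log^-x_{\theta_0})$. On a small enough ball we thus have
\[
x_\theta+|\partial_\theta x_\theta|\le C\max(x_{\theta_0},x_{\theta_0}^r),
\]
with $r$ as in (H). Let $Z^*$ be the sum of $\max(x_{\theta_0},x_{\theta_0}^r)$ over the Poisson points. It is square integrable, since $\int_0^1x^r\pi_a\,dx$ and $\int_1^\infty x^2\pi_a\,dx$ are finite. Termwise differentiation gives the required representation.

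For the gamma process we use the independence of its total mass and its normalized jumps, as James \cite{Ja} does in likelihood computations for these models. By the stick-breaking representation \cite{Se}, its jumps occur at iid uniform times and have sizes
\[
b^{-1}G\,\big(e^{-E_{i-1}/\kappa'}-e^{-E_i/\kappa'}\big),\qquad i\ge1.
\]
Here $E_0=0$, the $E_i$ are the points of a unit Poisson process, and $G\sim\Gamma(\kappa',1)$ is independent of everything else. The weights in brackets are integrals of $e^{-y/\kappa'}/\kappa'$ over disjoint intervals. So they form a $C^1$ function of $\kappa'$ with values in $\ell^1$, whose derivative has norm at most $2/\kappa'$. We add $V$, the $E_i$ and the uniform times to $\eta$, but not $G$. Their law does not depend on $\theta$, so (i) holds.

Given $\eta$, equations \eqref{X} and \eqref{AR} take the form
\begin{equation}\label{split}
\tau_1=y_1+y_2G,\qquad X_1=\mathsf m+\sqrt{\mathsf v}\,W_1,\qquad
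\mathsf m=y_3+y_4G,\qquad \mathsf v=y_5+y_6G,
\end{equation}
where
\[
y_1=\gamma V+U',\qquad y_3=\mu\Delta+\beta(\epsilon V+S')+\rho Z',\qquad y_5=\sigma^2(\epsilon V+S').
\]
All $y_i$ are $C^1$ in $\theta$. Together with their derivatives, $y_2,y_4,y_6$ are bounded by $C$, and $y_1,y_3,y_5$ by $C(1+V+Z^*)$. Moreover $y_2\ge\gamma/b$, $y_5\ge\sigma^2\epsilon V$ and $y_6>0$.

Let a dot denote a $\theta$-derivative at fixed $(\tau_1,X_1)$, so that $\dot G=-(\dot y_1+\dot y_2G)/y_2$. The conditional score is
\begin{equation}\label{score}
\Big(\frac{\kappa'-1}G-1\Big)\dot G-\frac{\dot y_2}{y_2}+\dot\kappa'(\log G-E\log G)
+W_1\frac{\dot{\mathsf m}}{\sqrt{\mathsf v}}+(W_1^2-1)\frac{\dot{\mathsf v}}{2\mathsf v}.
\end{equation}
If $\kappa\le2$ at $\theta_0$, then $\lambda$ is fixed, hence so is $y_1$. The term in $1/G$ disappears and the support does not move. If $\kappa>2$, then $\kappa'$ stays above and away from $2$ on the ball, so $E[G^{-2}]$ is bounded. The root density then vanishes at the boundary like $(\tau_1-y_1)_+^{(\kappa'-1)/2}$.

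In either situation the root density is absolutely continuous along segments in the varying coordinates of $(y,\kappa')$. At each parameter value its gradient is continuous for almost every $(\tau_1,X_1)$. By \eqref{score} and dominated convergence, the $L^2$ norm of the gradient is finite and continuous. So the gradient is continuous in $L^2$, and integration along segments shows that $\varsigma_\theta$ is $C^1$ in $L^2$. This is H\'ajek's argument \cite{Ha}; the critical shape $2$ is classical for location families \cite{IH}.

Finally, $|\dot G|$, $|\dot{\mathsf m}|$ and $|\dot{\mathsf v}|$ are at most $C(1+V+Z^*)(1+G)$. Hence the conditional information is at most
\[
C\big(1+V^2+(Z^*)^2\big)(1+V^{-2}).
\]
This is integrable, because $V$ and $Z^*$ are independent and square integrable, and $E[V^{-2}]<\infty$ by Lemma~\ref{neg}. So (ii) holds, and Proposition~\ref{dqm} is proved.\qed

\begin{thebibliography}{99}
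\bibitem{BNS} O.E. Barndorff-Nielsen and N. Shephard. Non-Gaussian Ornstein-Uhlenbeck-based models and some of their uses in financial economics. \emph{J. R. Stat. Soc. B} 63 (2001), 167--241.
\bibitem{BDY} P.J. Brockwell, R.A. Davis and Y. Yang. Estimation for nonnegative L\'evy-driven Ornstein-Uhlenbeck processes. \emph{J. Appl. Probab.} 44 (2007), 977--989.
\bibitem{CCFG} M. Carrasco, M. Chernov, J.-P. Florens and E. Ghysels. Efficient estimation of general dynamic models with a continuum of moment conditions. \emph{J. Econometrics} 140 (2007), 529--573.
\bibitem{CF} M. Carrasco and J.-P. Florens. On the asymptotic efficiency of GMM. \emph{Econometric Theory} 30 (2014), 372--406.
\bibitem{FM} A. Feuerverger and P. McDunnough. On the efficiency of empirical characteristic function procedures. \emph{J. R. Stat. Soc. B} 43 (1981), 20--27.
\bibitem{GS} J.E. Griffin and M.F.J. Steel. Inference with non-Gaussian Ornstein-Uhlenbeck processes for stochastic volatility. \emph{J. Econometrics} 134 (2006), 605--644.
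\bibitem{Ha} J. H\'ajek. Local asymptotic minimax and admissibility in estimation. \emph{Proc. Sixth Berkeley Symp.} 1 (1972), 175--194.
\bibitem{HP} F. Hubalek and P. Posedel. Joint analysis and estimation of stock prices and trading volume in Barndorff-Nielsen and Shephard stochastic volatility models. arXiv:0807.3464 (2008).
\bibitem{HP1} F. Hubalek and P. Posedel. Asymptotic analysis for a simple explicit estimator in Barndorff-Nielsen and Shephard stochastic volatility models. arXiv:0807.3479 (2008).
\bibitem{HP2} F. Hubalek and P. Posedel \v Simovi\'c. Asymptotic analysis for an optimal estimating function for Barndorff-Nielsen Shephard stochastic volatility models. \emph{Math. Commun.} 30 (2025), 107--130.
\bibitem{IH} I.A. Ibragimov and R.Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{IK} D.O. Ivanenko and A.M. Kulik. LAN property for discretely observed solutions to L\'evy driven SDE's. arXiv:1308.3089 (2013).
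\bibitem{Ja} L.F. James. Laws and likelihoods for Ornstein Uhlenbeck-Gamma and other BNS OU stochastic volatility models with extensions. Preprint (2006).
\bibitem{JMV} G. Jongbloed, F.H. van der Meulen and A.W. van der Vaart. Nonparametric inference for L\'evy-driven Ornstein-Uhlenbeck processes. \emph{Bernoulli} 11 (2005), 759--791.
\bibitem{Ka} R. Kawai. Local asymptotic normality property for Ornstein-Uhlenbeck processes with jumps under discrete sampling. \emph{J. Theoret. Probab.} 26 (2013), 932--967.
\bibitem{LY} L. Le Cam and G.L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16 (1988), 483--520.
\bibitem{Sa} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{Se} J. Sethuraman. A constructive definition of Dirichlet priors. \emph{Statist. Sinica} 4 (1994), 639--650.
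\bibitem{So} M. S\o rensen. Prediction-based estimating functions. \emph{Econom. J.} 3 (2000), 123--147.
\bibitem{STW} R. Stelzer, T. Tosstorff and M. Wittlinger. Moment based estimation of supOU processes and a related stochastic volatility model. arXiv:1305.1470 (2013).
\bibitem{VW} A.W. van der Vaart and J.A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{VST} L. Valdivieso, W. Schoutens and F. Tuerlinckx. Maximum likelihood estimation in processes of Ornstein-Uhlenbeck type. \emph{Stat. Inference Stoch. Process.} 12 (2009), 1--19.
\end{thebibliography}
\end{document}
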